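\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title{Modal-set estimation under Gaussian noise:\\ the exact cost of dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to estimate the modal-sets of data in $\real^d$ that consist of an \emph{arbitrary} structure plus Gaussian noise. Existing nonparametric guarantees require a sample size at least exponential in $d$. We show that, for modal-sets of prominence $\eps$, the sample complexity is
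\[
\exp\big((c_*+o(1))\,d^{1/3}\log^{2/3}(1/\eps)\big)
\]
as $\eps\to0$ with $\log(1/\eps)=o(d)$. The constant $c_*$ is given by an obstacle problem in the plane. The upper bound covers modal-sets of every shape and dimension and reports no false structures. The lower bound holds even for densities with a single point-mode. The same order in the exponent is attained without knowing the noise level. For fixed $\eps$ and known noise level, a nearest-neighbor procedure solves the problem in time $\exp(\tilde O(d^{1/3}))$.
\end{abstract}

\section{Introduction}

Density-based clustering describes data through the regions where their density is locally highest. Jiang and Kpotufe \cite{JK} pointed out that these regions need not be points, and called them \emph{modal-sets}. Their motivating example is a structure observed with ambient noise, as in speech or vision. Their procedure, M-cores, recovers modal-sets of any shape from the level sets of a $k$-NN density estimate.

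Such data usually have many coordinates, while the guarantee for M-cores requires more than $2^{d+7}$ neighbors. There is a real obstacle behind this. Gaussian noise of level $\sigma$ moves each point by about $\sigma\sqrt d$, so the density can be highest where there are no data at all. Already for a single Gaussian, it takes $d^{(1/2-o(1))d}$ samples before one falls within $O(\sigma)$ of the mode. Every procedure that returns sample points needs at least that many.

We ask what the dimension costs the \emph{best} procedure. The noise is Gaussian, and we assume nothing about the distribution before noise: it may combine points, manifolds and clutter of any dimension, and it need not be bounded. The answer is $\exp(\Theta(d^{1/3}))$, and we find the leading constant in the exponent (Theorem~\ref{theo:main}).

The estimator takes the smoothest Gaussian mixture that matches the empirical mass of every ball. It has no bandwidth and does not use $\sigma$. We show that it is uniformly close to the true density, even where no data fall, so a level-set sweep recovers all salient modal-sets and no false ones (Theorem~\ref{theo:recovery}). A second, explicit estimator combines the $k$-NN radii for all $k$, and leads to a subexponential running time (Theorem~\ref{theo:time}).

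\subsection*{Related Work}

$\bullet$ Rates for point-modes are well understood in fixed dimension \cite{Tsy,DK,AQZ,Hen,ST}, and \cite{JK} gives rates for modal-sets. Like the guarantees for cluster trees in \cite{CDKL}, these results need many sample points near the maxima, hence exponentially many samples under full-dimensional noise. The ambient dimension can be avoided when the data lie on or very near a manifold \cite{BNRSW}, or, for clustering risk, when Gaussian clusters are about $\sigma\sqrt d$ apart \cite{ACSW}. We assume neither.

For general Gaussian location mixtures, the squared $L^2$ risk is of order $(\log n)^{d/2}/n$ in fixed dimension \cite{KG}. Sharp high-dimensional rates are known when the number of components is fixed \cite{DWYZ}. The computational problem of maximizing a \emph{given} mixture is studied in \cite{LLMPT}, by dimension reduction.

$\bullet$ The closest work in method concerns \emph{noisy population recovery}, where one estimates the atoms of a distribution on $\{0,1\}^d$ from samples with flipped bits. Polyanskiy, Suresh and Wu \cite{PSW} and De, O'Donnell and Servedio \cite{DOS} showed that this takes $\exp(\Theta(d^{1/3}\log^{2/3}(1/\eps)))$ samples, leaving the constant in the exponent undetermined. From that line of work we take the reduction to an extremal problem for bounded analytic functions. Chen et al.\ \cite{CDHNSY} study a continuous relative, the recovery of heavy balls on the torus from noisy Fourier coefficients, where the complexity is about $\exp(\sqrt d)$.

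Our setting adds a continuum of locations, an unknown noise level, and a geometric target. The sharp constant also needs a finer analysis. Unusually short distances are rare but informative, and accounting for them constrains the analytic function on a two-dimensional region. This is where the obstacle problem comes from.

$\bullet$ Choosing the simplest distribution in a neighborhood of the empirical one is an idea of Donoho \cite{Don}. Pruning by looking down to a nearby level follows \cite{KV,JK}. Our explicit estimator extrapolates in the noise level, in the spirit of \cite{CS}, using the approximation of monomials in \cite{NR,SV}.

\section{Overview of Results}

\subsection{Basic Setup and Definitions}

Let $\mathcal P_\sigma$ be the set of all laws $\mu*N(0,\sigma^2I_d)$, where $\mu$ is any probability measure on $\real^d$. Note that $\mathcal P_\sigma\subset\mathcal P_s$ for $s\le\sigma$. We observe $X_1,\dots,X_n$ i.i.d.\ from $P\in\mathcal P_\sigma$. We write $f$ for the density of $P$, and $P_n$ for the empirical measure. Heights are measured on the scale
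\[
F(x):=(2\pi\sigma^2)^{d/2}f(x)=\int e^{-|x-m|^2/2\sigma^2}\,\mu(dm)\in(0,1].
\]
Thus $F(x)$ is roughly the fraction of the noiseless data within distance $\sigma$ of $x$.

\begin{definition}[\cite{JK}]
Let $B(M,r):=\{x:\dist(x,M)\le r\}$. A connected set $M$ is a {\bf modal-set} if $F$ equals a constant $F_M$ on $M$, and $F<F_M$ on $B(M,r)\setminus M$ for some $r>0$.
\end{definition}

The next definition quantifies the isolation and curvature properties used in \cite{JK}.

\begin{definition}
A modal-set $M$ is {\bf $(\eps,r)$-salient} if the connected component (CC) of $\{F\ge F_M-\eps\}$ containing $M$ lies in $B(M,r\sigma)$ and contains no other modal-set.
\end{definition}

This scale hides no factor depending on $d$. For example, if $\mu$ is uniform on a circle of radius $R\gg\sigma$, the modal-set is a circle of height about $\sigma/(\sqrt{2\pi}R)$, and its salience is the same in every dimension $d\ge3$.

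\begin{definition}\label{def:n}
Fix $r>0$. A family of sets {\bf solves} $P$ at prominence $\eps$ if
\begin{itemize}
\item every $(\eps,r)$-salient modal-set is within Hausdorff distance $r\sigma$ of a member, and
\item the family has no more members than $f$ has modal-sets.
\end{itemize}
The {\bf sample complexity} $n^*(d,\eps)$ is the least $n$ for which some procedure, given $\sigma,\eps,r$, solves every $P\in\mathcal P_\sigma$ with probability at least $2/3$. By scaling, it does not depend on $\sigma$.
\end{definition}

\subsection{Estimating Modal-sets}

We compare distributions through the masses of closed balls $B$. For a confidence level $0<\delta<1$, let
\[
D(P,Q):=\sup_B\big|\sqrt{P(B)}-\sqrt{Q(B)}\big|,\qquad
\eta_n:=2\sqrt{\frac{(d+1)\log(2n+1)+\log(8/\delta)}{n}} .
\]
For $j\in\mathbb Z$, let $\mathcal Q_j$ be the countable set of finite Gaussian mixtures with rational weights and centers and with noise level $s_j:=e^{j/d}$. Fix an enumeration of each $\mathcal Q_j$.

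\begin{algorithm}[H]
\caption{Smoothest fit.}\label{alg:fit}
\begin{algorithmic}
\STATE Find the largest $j$ such that some $Q\in\mathcal Q_j$ has $D(Q,P_n)\le2\eta_n$.
\STATE {\bf return} the density $\hat f$ of the first such $Q$ (or $\hat f=0$ if there is no largest $j$).
\end{algorithmic}
\end{algorithm}

The second step is a variant of the M-cores sweep. It runs on $\real^d$ rather than on the sample.

\begin{algorithm}[H]
\caption{Cores of a continuous function $\hat f$ at tolerance $\tau$.}\label{alg:cores}
\begin{algorithmic}
\STATE For $x$ with $\hat f(x)>2\tau$, let $C(x)$ be the CC of $\{\hat f\ge\hat f(x)-2\tau\}$ that contains $x$.
\STATE {\bf return} the distinct sets $C(x)$ for which $x$ maximizes $\hat f$ over $C(x)$.
\end{algorithmic}
\end{algorithm}

\subsection{Sample Complexity Results}

We first define the constant. Let $\HH:=\{\zeta\in\mathbb C:\re\zeta>0\}$, with Green function
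\[
g(\zeta,a):=\log\frac{|\zeta+\bar a|}{|\zeta-a|}\ge0 .
\]

\begin{definition}\label{def:kappa}
For $0<\nu<1$, let $\kappa_\nu$ be the infimum of the {\bf cost} $2\sum_jc_j\re a_j$ over finite systems of weights $c_j>0$ and points $a_j\in\HH$ such that
\begin{equation}\label{eq:feasible}
\sum_jc_j\,g(\zeta,a_j)\ge1-|\zeta|^2\qquad\text{whenever }\re\zeta\ge\nu .
\end{equation}
Put $\kappa:=\sup_\nu\kappa_\nu=\lim_{\nu\to0}\kappa_\nu$ and $c_*:=(2/\kappa^2)^{1/3}$.
\end{definition}

The left side of \eqref{eq:feasible} decays like $\text{cost}/\zeta$ along the real axis. So $\kappa$ measures how small a potential can be at infinity while staying above the obstacle $1-|\zeta|^2$. In Appendix~\ref{app:prop} we show that $\frac{8}{3\sqrt3\pi}\le\kappa\le\frac{25}{32}$, hence $1.48<c_*<2.03$.

\medskip\noindent{\bf Main theorems.} Throughout, $\ell:=\log(1/\eps)$.

\begin{theorem}\label{theo:main}
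Fix $r>0$. There are $\eps_0,c,C>0$, depending only on $r$, such that for all $d\ge1$ and $\eps\le\eps_0$,
\[
c\,(\ell+d^{1/3}\ell^{2/3})\le\log n^*(d,\eps)\le C\,(\ell+d^{1/3}\ell^{2/3}).
\]
Moreover, along any sequence $(d,\eps)$ with $\eps\to0$,
\[
\log n^*(d,\eps)=
\begin{cases}
(2+o(1))\,\ell&\text{if }d/\ell\to0,\\
(c_*+o(1))\,d^{1/3}\ell^{2/3}&\text{if }d/\ell\to\infty .
\end{cases}
\]
Algorithms~\ref{alg:fit} and~\ref{alg:cores} attain the upper bounds. The lower bounds hold even if $f$ is known to have exactly one modal-set, and this set is a point.
\end{theorem}

In the second regime, $\eps$ may tend to zero arbitrarily slowly relative to $d$. The upper bounds come from a finite-sample statement. It involves the modulus
\[
\omega_d(\eta):=\sup\big\{\norm{F_P-F_Q}_\infty:\ P,Q\in\mathcal P_1,\ D(P,Q)\le\eta\big\},
\]
where $F_P,F_Q$ are the rescaled densities of $P,Q$.

\begin{proposition}[Stability]\label{prop:stab}
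Suppose $L:=\log\frac1{3d\eta}>0$. For every $0<\phi<\pi/2$,
\begin{equation}\label{eq:slit}
\omega_d(\eta)\le2\big(e^{-L}(\cos\phi)^{-d/2}\big)^{2\phi/\pi}.
\end{equation}
In particular,
\begin{equation}\label{eq:simple}
\omega_d(\eta)\le2\exp\Big(-\frac L\pi\min\big\{1,\sqrt{L/d}\big\}\Big).
\end{equation}
If $L\to\infty$ and $L/d\to0$, then
\begin{equation}\label{eq:sharp}
\omega_d(\eta)\le2\exp\big(-(2\kappa-o(1))\,L^{3/2}d^{-1/2}\big).
\end{equation}
\end{proposition}

\begin{theorem}\label{theo:recovery}
Let $P\in\mathcal P_\sigma$.
\begin{itemize}
\item[(a)] Suppose $\eta_n<1/2$, and let $\eps_n\ge e\,\omega_d(3\eta_n)$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:fit} satisfies $\|\hat f-f\|_\infty\le\eps_n(2\pi\sigma^2)^{-d/2}$.
\item[(b)] Suppose $\hat f$ is continuous and $\|\hat f-f\|_\infty\le\tau$. Then the sets returned by Algorithm~\ref{alg:cores} are disjoint, and each contains a modal-set of $f$. If $M$ is $(\eps,r)$-salient with $\eps\ge4\tau(2\pi\sigma^2)^{d/2}$, then some returned set $\widehat M$ satisfies $M\subset\widehat M\subset B(M,r\sigma)$.
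\end{itemize}
\end{theorem}

\begin{remark}[Unknown noise level]
Only the tolerance $\tau$ uses $\sigma$, and this can be avoided. Take $\eps_n$ from \eqref{eq:simple} and $\tau:=2\sqrt{\eps_n}\,\|\hat f\|_\infty$. Suppose $\eps_n\le1/4$ and $\max F\ge\sqrt{\eps_n}$. On the event in (a),
\[
\eps_n\le\tau(2\pi\sigma^2)^{d/2}\le\tfrac52\sqrt{\eps_n}.
\]
So all $(10\sqrt{\eps_n},r)$-salient modal-sets are recovered, for every $r$ at once, and no false ones are reported. The only inputs are the data and $\delta$, and $\log n$ keeps its optimal order.
\end{remark}

\begin{remark}
By (b), estimating $F$ uniformly to within $\eps/4$ solves the modal-set problem. Hence Theorem~\ref{theo:main} also gives the sample complexity of estimating $F$ in sup norm, with the same leading constants. Such an estimate yields every merge height of the cluster tree to the same accuracy.
\end{remark}

Algorithm~\ref{alg:fit} is not efficient. However, the exponent $1/3$ can be reached in running time too. We count real arithmetic operations, and treat elementary functions and symmetric eigendecompositions as polynomial-time primitives.

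\begin{theorem}\label{theo:time}
Let $0<\eps\le1/2$ and $b:=\log(2d/\eps)$. Given $\sigma$, there is a procedure that uses
\[
n=\log(3/\delta)\cdot\exp\big(O(b+d^{1/3}b^{2/3})\big)
\]
samples and $\mathrm{poly}(n)\cdot\exp(\mathrm{poly}(1/\eps))$ operations, and solves every $P\in\mathcal P_\sigma$ at prominence $\eps$, for all $r$, with probability at least $1-\delta$.
\end{theorem}

\section{Analysis Overview}

Take $\sigma=1$. The analysis treats the inverse noise variance as a complex variable:
\[
F_z(x):=\int e^{-z|x-m|^2/2}\,\mu(dm),\qquad\re z\ge0 .
\]
This is analytic in $z\in\HH$ and bounded by $1$, and we want its value at $z=1$. There are four steps.
\begin{itemize}
\item \emph{Visibility}: ball masses determine $F_z(x)$ for $|z|$ up to about $\sqrt{2\log n/d}$.
\item \emph{Propagation}: a bounded analytic function that is very small there is fairly small at $z=1$.
\item \emph{Planting}: a small gain in height along part of a flat ridge decides where the mode is.
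\item \emph{Concealment}: a near-optimal system in Definition~\ref{def:kappa} produces such a gain almost invisibly.
\end{itemize}

\begin{lemma}[Visibility]\label{lem:vis}
Let $P\in\mathcal P_1$, $x\in\real^d$ and $p(y):=P(B(x,\sqrt{2y}))$. Let $|z-\frac12|<\frac12$, and put $t:=z/(1-z)$, so that $\re t>0$. Then
\begin{gather}
F_z(x)=(1+t)^{d/2}\,t\int_0^\infty e^{-ty}p(y)\,dy,\label{eq:laplace}\\
|1+t|^{d/2}\,|t|\int_0^\infty|e^{-ty}|\sqrt{p(y)}\,dy\le3d\,\frac{|t|}{\re t}\,(1-|z|^2)^{-d/4}.\label{eq:root}
\end{gather}
\end{lemma}

\begin{lemma}[Propagation]\label{lem:prop}
Let $U$ be analytic on $\HH$ with $|U|\le1$, and let $L>0$. Suppose $|U(\zeta)|\le e^{-L(1-|\zeta|^2)}$ on $K_\nu:=\{\re\zeta\ge\nu,\ |\zeta|\le1\}$. Then for real $R\ge4$,
\[
-\log|U(R)|\ge\frac LR\cdot\frac{\kappa_\nu}{(1+R^{-1/2})^2+64/(\nu R)} .
\]
\end{lemma}

These two lemmas give Proposition~\ref{prop:stab}. For the lower bound, put
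\[
q:=\frac{d-1}2,\qquad\gamma:=\eps\ell,\qquad T:=2r+2+2\sqrt\ell,\qquad I_\pm:=[\pm2r-1,\pm2r+1].
\]
We write $\norm\cdot$ for the total variation norm of a measure. Call two measures $\Pi_0,\Pi_1$ on $[0,\infty)$ a \emph{planting pair} if each has mass at least $1/2$ at $0$, and
\[
\norm{\Pi_0}\le1,\qquad\big(1-\tfrac1T\big)\norm{\Pi_0}+\tfrac1T\norm{\Pi_1}=1,\qquad\int e^{-\theta}\,(\Pi_1-\Pi_0)(d\theta)=\gamma .
\]
When $d=1$ we also require both measures to be concentrated at $0$. Given such a pair, draw $(u,\theta)$ from the probability measure
\[
\tfrac1{2T}\mathbf 1_{[-T,T]}(u)\,du\;\Pi_{\mathbf 1\{u\in I_\pm\}}(d\theta),
\]
and then draw $X\sim N(u,1)\otimes N(0,e^{\theta/q}I_{d-1})$. The second factor is absent when $d=1$. Let $P_\pm$ be the law of $X$. Since $\theta\ge0$, we have $P_\pm\in\mathcal P_1$. Let $H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$.

\begin{lemma}[Planting]\label{lem:plant}
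For $\eps$ small enough in terms of $r$ alone, each of $P_\pm$ has exactly one modal-set. It is an $(\eps,r)$-salient point within distance $r/2$ of $(\pm2r,0,\dots,0)$. Consequently
\[
n^*(d,\eps)\ge\frac1{9H^2(P_+,P_-)} .
\]
\end{lemma}

\begin{lemma}[Concealment]\label{lem:hide}
Fix $0<\nu<1/10$. If $\eps\to0$ and $d/\ell\to\infty$, there are eventually planting pairs with
\[
-\log H^2(P_+,P_-)\ge(1-7\nu-o(1))\Big(\frac{2d\ell^2}{(\kappa+2\nu)^2}\Big)^{1/3}.
\]
\end{lemma}

The lemmas, Proposition~\ref{prop:stab}, and Theorems~\ref{theo:recovery} and~\ref{theo:time} are proved in the appendices. The main theorem follows from them.

\begin{proof}[Proof of Theorem~\ref{theo:main}]
\emph{Upper bounds.} Take $\delta=1/3$ and $\tau=\frac\eps4(2\pi\sigma^2)^{-d/2}$. By Theorem~\ref{theo:recovery}, it suffices that $\eta_n<1/2$ and $e\,\omega_d(3\eta_n)\le\eps/4$. Proposition~\ref{prop:stab} applies with
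\[
L=\log\frac1{9d\eta_n}=\tfrac12\log n-O(\log(2d)+\log\log n).
\]
By \eqref{eq:simple}, $\log n=C(\ell+d^{1/3}\ell^{2/3})$ suffices. If $d/\ell\to0$, then \eqref{eq:slit} with fixed $\phi$ shows that $\log n=(\pi/\phi+o(1))\ell$ suffices, and we let $\phi\to\pi/2$. If $d/\ell\to\infty$, fix $\lambda>1$ and take $\log n\sim\lambda c_*d^{1/3}\ell^{2/3}$. Then $L\sim\frac12\log n$ and $L/d\to0$. Since $2\kappa(c_*/2)^{3/2}=1$, the bound \eqref{eq:sharp} is $2\exp(-(\lambda^{3/2}-o(1))\ell)=o(\eps)$.

\emph{Lower bounds.} In any dimension, $\Pi_0=(1-\gamma/T)\delta_0$ and $\Pi_1=\Pi_0+\gamma\delta_0$ form a planting pair, where $\delta_0$ is the unit mass at $0$. The two densities of $u$ are at least $1/(4T)$ on $[-T,T]$ and differ by at most $\gamma/(2T)$. So $H^2(P_+,P_-)\le2\gamma^2$, and Lemma~\ref{lem:plant} gives $\log n^*\ge(2-o(1))\ell$, uniformly in $d$. If $d/\ell\to\infty$, Lemmas~\ref{lem:plant} and~\ref{lem:hide} with $\nu\to0$ give $\log n^*\ge(c_*-o(1))d^{1/3}\ell^{2/3}$.

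Finally, if the uniform lower bound failed, $\log n^*/(\ell+d^{1/3}\ell^{2/3})$ would tend to $0$ along a sequence with $\eps\to0$. On a subsequence, $d/\ell$ is bounded or tends to infinity. Either case contradicts the preceding paragraph.
\end{proof}

\noindent{\bf Conclusion}

\medskip\noindent
Under Gaussian noise, the cost of dimension for modal-set estimation is $\exp(\Theta(d^{1/3}))$, with no assumption on the underlying structure. This is a worst-case figure, and particular structures can be much easier. We have not found a closed form for $\kappa$, or the leading constant when $d\asymp\log(1/\eps)$. The procedure of Theorem~\ref{theo:time} establishes a complexity bound and is not meant for practice, so we report no experiments.

\appendix

\section{Supporting lemmas}

\begin{lemma}\label{lem:vc}
With probability at least $1-\delta$, $D(P,P_n)\le\eta_n$.
\end{lemma}

\begin{proof}
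Balls have VC dimension $d+1$, so they cut at most $(2n+1)^{d+1}$ subsets from $2n$ points. The relative deviation inequalities \cite[Theorem 5.1]{BBL} state that, with probability at least $1-\delta$, every ball satisfies
\[
P(B)-P_n(B)\le\eta_n\sqrt{P(B)}\quad\text{and}\quad P_n(B)-P(B)\le\eta_n\sqrt{P_n(B)} .
\]
Divide by $\sqrt{P(B)}+\sqrt{P_n(B)}$ when this is nonzero.
\end{proof}

\begin{lemma}\label{lem:cc}
If $P\in\mathcal P_\sigma$ and $\lambda>0$, every CC of $\{f\ge\lambda\}$ contains a modal-set.
\end{lemma}

\begin{proof}
The density $f$ is real analytic and vanishes at infinity. So its superlevel sets at positive levels are compact and semianalytic, and such sets have finitely many CCs \cite{BM}. Let $A$ be a CC of $\{f\ge\lambda\}$, let $\lambda':=\max_Af$, and let $M$ be a CC of $\{f\ge\lambda'\}$ that meets $A$. Then $M\subset A$, so $f=\lambda'$ on $M$. The other CCs of $\{f\ge\lambda'\}$ lie at positive distance from $M$. Hence $M$ is a modal-set.
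\end{proof}

\section{Visibility and Propagation Results}\label{app:prop}

\begin{proof}[Proof of Lemma~\ref{lem:vis}]
Let $Y:=|X-x|^2/2$, which has distribution function $p$. A Gaussian integral gives
\[
\mathbb Ee^{-tY}=(1+t)^{-d/2}F_{t/(1+t)}(x).
\]
Since $t/(1+t)=z$, integration by parts gives \eqref{eq:laplace}. The same identity at a real $s>0$ gives $p(y)\le e^{sy}(1+s)^{-d/2}$. Choose $s=\frac{2d}{d+1}\re t$, so that $1+s\ge\frac d{d+1}(1+2\re t)$. Then
\[
\int_0^\infty e^{-y\re t}\sqrt{p(y)}\,dy\le\frac{(1+s)^{-d/4}}{\re t-s/2}\le\frac{e^{1/4}(d+1)}{\re t}\,(1+2\re t)^{-d/4}.
\]
Now use $e^{1/4}(d+1)\le3d$ and $1+2\re t=|1+t|^2-|t|^2=|1+t|^2(1-|z|^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prop}]
By Carath\'eodory's theorem \cite[Theorem I.2.1]{Gar}, an analytic function bounded by $1$ on a disc, hence on $\HH$, is a locally uniform limit of finite Blaschke products. Apply this to $sU$ with $s<1$, which satisfies the hypothesis strictly on the compact set $K_\nu$, and then let $s\to1$. We may therefore assume that
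\[
-\tfrac1L\log|U(\zeta)|=\sum_jc_j\,g(\zeta,a_j)
\]
is a finite sum with $c_j>0$. Let $S:=R\sum_jc_j\,g(R,a_j)$. We construct a system satisfying \eqref{eq:feasible} whose cost is little more than $S$.

From $|\zeta+\bar a|^2-|\zeta-a|^2=4\re\zeta\re a$ we get
\begin{equation}\label{eq:green}
\frac{2\re\zeta\re a}{|\zeta+\bar a|^2}\le g(\zeta,a)\le\frac{2\re\zeta\re a}{|\zeta-a|^2}.
\end{equation}
In particular $R\,g(R,a)\ge2\re a/(1+|a|/R)^2$. So the points with $|a_j|\le\sqrt R$ have total cost at most $(1+R^{-1/2})^2S$. If $|a|>\sqrt R\ge2$ and $\zeta\in K_\nu$, then
\[
g(\zeta,a)\le\frac{8\re a}{|a|^2}\le4\Big(\frac1{|a|}+\frac1R\Big)^2R\,g(R,a)\le\frac{16}R\cdot R\,g(R,a).
\]
So the remaining points contribute at most $16S/R$ on $K_\nu$. Since $g(\cdot,1)\ge\nu/2$ on $K_\nu$ by \eqref{eq:green}, we can replace them all by the point $1$ with weight $32S/(\nu R)$. The new system satisfies \eqref{eq:feasible}, which is automatic for $|\zeta|>1$. Hence $\kappa_\nu\le S\big((1+R^{-1/2})^2+64/(\nu R)\big)$.
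\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Let $P,Q\in\mathcal P_1$ with $D(P,Q)\le\eta$, and fix $x$. Let $G(z)$ be half the difference of their functions $F_z(x)$. Then $|G|\le1$ on $\HH$, and we must bound $2|G(1)|$. For every ball, $|P(B)-Q(B)|\le\eta(\sqrt{P(B)}+\sqrt{Q(B)})$. So Lemma~\ref{lem:vis} gives
\begin{equation}\label{eq:G}
|G(z)|\le e^{-L}\,\frac{|t|}{\re t}\,(1-|z|^2)^{-d/4}\qquad\text{for }|z-\tfrac12|<\tfrac12 .
\end{equation}

On the segment $J:=(0,\sin\phi]$ this bound is at most $e^{-L}(\cos\phi)^{-d/2}$. The map $z\mapsto\sqrt{z^2-\sin^2\phi}$ sends $\HH\setminus J$ conformally onto $\HH$. It sends the two sides of $J$ to $(-i\sin\phi,i\sin\phi)$, and $1$ to $\cos\phi$. Thus $J$ has harmonic measure $2\phi/\pi$ seen from $1$. The maximum principle for $\log|G|$ (the two-constants theorem) gives \eqref{eq:slit}. For \eqref{eq:simple}, take $\phi=\min\{1,\sqrt{L/d}\}$ and use $\cos\phi\ge e^{-\phi^2}$ on $[0,1]$.

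For \eqref{eq:sharp}, fix $\nu$, put $L':=L-\log(2/\nu)$, and define $\rho$ by $(1-\rho^2)^{-d/4}=e^{L'}$. Then $\rho\sim2\sqrt{L/d}\to0$. Once $\rho\le\nu/2$, every $z=\rho\zeta$ with $\zeta\in K_\nu$ has $\re z-|z|^2\ge\rho\nu/2$. Such a $z$ lies in the disc of \eqref{eq:G}, and
\[
\frac{|t|}{\re t}=\frac{|z|\,|1-z|}{\re z-|z|^2}\le\frac2\nu .
\]
By convexity of $s\mapsto-\log(1-\rho^2s)$, we have $(1-\rho^2|\zeta|^2)^{-d/4}\le e^{L'|\zeta|^2}$. So $U(\zeta):=G(\rho\zeta)$ satisfies the hypothesis of Lemma~\ref{lem:prop} with $L'$. Taking $R=1/\rho$ gives $-\log|G(1)|\ge(\kappa_\nu-o(1))L'\rho$, uniformly in $P,Q,x$. Let $\nu\to0$.
\end{proof}

\noindent{\bf Bounds on $\kappa$.} Let $0<s<1$. The first Fourier coefficient of $\log|se^{i\phi}-a|$, together with the oddness of $g$ across the imaginary axis, gives
\[
\int_{-\pi/2}^{\pi/2}g(se^{i\phi},a)\cos\phi\,d\phi=\pi\re a\cdot\min\Big\{\frac1s,\frac s{|a|^2}\Big\}\le\frac{\pi\re a}s .
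\]
Integrate \eqref{eq:feasible} against $\cos\phi$ over the part of this semicircle where it applies, and let $\nu\to0$. This yields $\kappa\ge\frac4\pi s(1-s^2)$, which is $\frac8{3\sqrt3\pi}$ at $s=1/\sqrt3$.

For the upper bound, we claim that $\frac{25}{32}\re\frac1{\zeta+1/2}\ge1-|\zeta|^2$ on $\HH$. With $s=|\zeta|\le1$ and $\alpha=\re\zeta\in[0,s]$, the claim reads
\[
\tfrac{25}{32}\big(\alpha+\tfrac12\big)\ge(1-s^2)\big(s^2+\alpha+\tfrac14\big).
\]
This is linear in $\alpha$. It holds at $\alpha=0$ since $(1-s^2)(s^2+\frac14)\le\frac{25}{64}$, and at $\alpha=s$ since $(1-s^2)(s+\frac12)<0.76$. Apply Lemma~\ref{lem:prop} to $U(\zeta)=\exp\big(-\frac{25/32}{\zeta+1/2}\big)$ with $L=1$, and let $R\to\infty$. We get $\kappa_\nu\le\frac{25}{32}$ for every $\nu$.

\section{Theorem~\ref{theo:recovery}}

\begin{proof}[Proof of (a)]
Work on the event of Lemma~\ref{lem:vc}. Let $i$ satisfy $s_i\le\sigma<s_{i+1}$. Then $P\in\mathcal P_{s_i}$. The set $\mathcal Q_i$ is dense in $\mathcal P_{s_i}$ in total variation, hence also in $D$. So the index $i$ is feasible in Algorithm~\ref{alg:fit}.

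Large indices are not feasible. Indeed, a ball $B$ containing the whole sample must have $Q(B)\ge(1-2\eta_n)^2$, whereas $Q(B)\le\mathrm{vol}(B)(2\pi s_j^2)^{-d/2}$ for $Q\in\mathcal Q_j$.

The algorithm therefore selects some $Q\in\mathcal Q_j$ with $j\ge i$. Both $P$ and $Q$ lie in $\mathcal P_{s_i}$, and $D(P,Q)\le3\eta_n$. Since $D$ is invariant under scaling,
\[
\|\hat f-f\|_\infty\le(2\pi s_i^2)^{-d/2}\omega_d(3\eta_n)\le e\,(2\pi\sigma^2)^{-d/2}\omega_d(3\eta_n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
\emph{Disjointness.} Suppose two returned sets $C(x)$ and $C(x')$ meet, with $\hat f(x)\ge\hat f(x')$. Then $C(x)\subset C(x')$. Since $x'$ maximizes $\hat f$ on $C(x')$, the two values are equal, and so are the two sets.

\emph{Pruning.} On the CC of $\{f\ge f(x)\}$ containing $x$, we have $\hat f\ge f(x)-\tau\ge\hat f(x)-2\tau$. So this CC lies in $C(x)$. It contains a modal-set by Lemma~\ref{lem:cc}.

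\emph{Recovery.} Let $f_M$ be the value of $f$ on $M$, and let $A$ be the CC of $\{f\ge f_M-4\tau\}$ containing $M$. By salience, $A\subset B(M,r\sigma)$ and $A$ contains no other modal-set. In particular $A$ is compact, which forces $f_M>4\tau$. Let $x$ maximize $\hat f$ on $A$. Then $\hat f(x)\ge f_M-\tau>2\tau$. On $C(x)$ we have $f\ge\hat f(x)-3\tau\ge f_M-4\tau$, so $C(x)\subset A$. Hence $C(x)$ is returned. It contains a modal-set, which can only be $M$.
\end{proof}

\section{Planting and Concealment Results}

\begin{proof}[Proof of Lemma~\ref{lem:plant}]
By symmetry it is enough to consider $P_+$. For $(s,x')\in\real\times\real^{d-1}$,
\[
2T\,F(s,x')=\int_{-T}^Te^{-(s-u)^2/2}\int e^{-\theta}\exp\big(-e^{-\theta/q}|x'|^2/2\big)\,\Pi_{\mathbf 1\{u\in I_+\}}(d\theta)\,du .
\]
This is strictly decreasing in $|x'|$, so every local maximum has $x'=0$. Write $\psi_I(s):=\int_Ie^{-(s-u)^2/2}du$ and $b_0:=\int e^{-\theta}d\Pi_0\le1$. Then
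\[
2T\,F(s,0)=b_0\,\psi_{[-T,T]}(s)+\gamma\,\psi_{I_+}(s).
\]
Differentiate in $s$ and multiply by $e^{(s-2r)^2/2}$. The result is a combination of exponentials $e^{(u-2r)s}$, with positive coefficients for $u=-T,\,2r-1$ and negative coefficients for $u=2r+1,\,T$. It is strictly decreasing. So $F(\cdot,0)$ has a single critical point, and the global maximizer of $F$ is the only modal-set.

Let $c_1:=\psi_{[-1,1]}(0)-\psi_{[-1,1]}(r/4)>0$. We have $\psi_{[-T,T]}\le\sqrt{2\pi}$ everywhere, and $\psi_{[-T,T]}(2r)\ge\sqrt{2\pi}(1-\eps^2)$ by the Gaussian tail bound. If $|s-2r|\ge r/4$, then
\[
F(2r,0)-F(s,x')\ge\frac{c_1\eps\ell-\sqrt{2\pi}\,\eps^2}{2T}>\eps
\]
for small $\eps$, since $T=O(\sqrt\ell)$. If $|s-2r|<r/4$ and $|x'|\ge r/4$, the atoms at $\theta=0$ give
\[
F(s,0)-F(s,x')\ge\frac{(1-e^{-r^2/32})\,\psi_{[-T,T]}(s)}{4T}>\eps
\]
for small $\eps$. Thus $\{F\ge\max F-\eps\}$ lies within $r/2$ of $(2r,0)$. This proves the claims on location and salience.

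The modes of $P_+$ and $P_-$ are at least $3r$ apart. A family that solves either law has exactly one member, so no family solves both. A procedure as in Definition~\ref{def:n} therefore forces $1/3\le\mathrm{TV}(P_+^{\otimes n},P_-^{\otimes n})\le\sqrt n\,H(P_+,P_-)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Fix a system $(c_j,a_j)$ satisfying \eqref{eq:feasible} with cost at most $\kappa+\nu$. Constants $C,c>0$ may depend on this system and on $\nu$. Define $L$ and $\rho$ by
\[
q\rho^2=2L,\qquad L\rho=\frac\ell{\kappa+2\nu}.
\]
Then $2L\sim(2d\ell^2/(\kappa+2\nu)^2)^{1/3}$. Also $\rho\to0$, $\ell=o(L)$, $\log q=o(L)$ and $L=o(q)$.

\medskip\noindent\emph{Step 1: a rational function.} Let $n_j:=\lceil Lc_j\rceil$ and
\[
G_0(z):=\Big(\frac z{1+z}\Big)^2\prod_j\Big(\frac{z-\rho a_j}{z+\rho\bar a_j}\Big)^{n_j}.
\]
Its poles lie in the open left half-plane, and $G_0(\infty)=1$. By partial fractions, $G_0(z)=\int e^{-z\theta}\Delta_0(d\theta)$ for a complex measure $\Delta_0=\delta_0+h(\theta)\,d\theta$ on $[0,\infty)$.

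The first factor of $G_0$ keeps $\norm{\Delta_0}$ from growing with $d$. At $z=i\beta$, each fraction in the product has modulus one. Its derivative has modulus $2\rho\re a_j/|i\beta+\rho\bar a_j|^2\le C\rho/\beta^2$. Hence
\[
|G_0'(i\beta)|\le\frac2{1+\beta^2}+\frac{\beta^2}{1+\beta^2}\cdot\frac{CL\rho}{\beta^2}\le\frac{C\ell}{1+\beta^2}.
\]
Integrating from infinity gives $|G_0(i\beta)-1|\le C\ell/(1+|\beta|)$. By Plancherel's identity, $\int(1+\theta^2)|h|^2\le C\ell^2$. By Cauchy--Schwarz, $\norm{\Delta_0}\le C\ell$.

Next let $\re z\ge0$ and $|z|\le3\rho$. Apply \eqref{eq:feasible} at $\zeta=z/\rho+\nu$, where $|\zeta|^2\le|z|^2/\rho^2+7\nu$. This gives
\begin{equation}\label{eq:G0}
|G_0(z+\nu\rho)|\le\exp\big(-(1-7\nu)L+q|z|^2/2\big).
\end{equation}
On the other hand, $R\,g(R,a)\to2\re a$ as $R\to\infty$, by \eqref{eq:green}. So eventually
\begin{equation}\label{eq:G1}
|G_0(1+\nu\rho)|\ge\tfrac14\exp\big(-(\kappa+\nu+o(1))L\rho\big)\ge2\eps^{1-c}.
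\end{equation}

\medskip\noindent\emph{Step 2: the planting pair.} Put
\[
\Delta_1:=e^{-\nu\rho\theta}\Delta_0-G_0(\nu\rho)\,\delta_0,\qquad
A:=\int e^{-\theta}d\Delta_1,\qquad\Delta:=\gamma\re(\Delta_1/A).
\]
The Laplace transform of $\Delta_1$ is $G_0(z+\nu\rho)-G_0(\nu\rho)$. By \eqref{eq:G0} at $z=0$, \eqref{eq:G1} and $\ell=o(L)$, we have $|A|\ge\eps^{1-c}$. Thus $\gamma/|A|\le\eps^c\ell=o(1/\ell)$.

Let $G(z):=\int e^{-z\theta}d\Delta$. The bound in \eqref{eq:G0} is symmetric under $z\mapsto\bar z$, so it survives taking the real part of the measure. Hence the real signed measure $\Delta$ eventually satisfies
\begin{gather}
G(0)=0,\qquad G(1)=\gamma,\qquad\norm\Delta\le\tfrac14,\qquad|\Delta|((q,\infty))\le e^{-\nu\rho q},\notag\\
|G(z)|\le\exp\big(-(1-7\nu)L+q|z|^2/2\big)\qquad\text{for }\re z\ge0,\ |z|\le3\rho .\label{eq:Gsmall}
\end{gather}
So the probability measures
\[
\Pi_0:=|\Delta|+\tfrac14\,\mathrm{Unif}[0,2q+1]+\big(\tfrac34-\norm\Delta\big)\delta_0,\qquad\Pi_1:=\Pi_0+\Delta
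\]
form a planting pair.

\medskip\noindent\emph{Step 3: reduction to one dimension.} Revealing $u$ can only increase the Hellinger distance. Given $u$, the first coordinate has the same law under $P_+$ and $P_-$, and it is independent of the remaining coordinates $X'$. The law of $X'$ is rotation invariant, so only $|X'|$ matters. Now
\[
q\log\frac{|X'|^2}{2q}=\theta+W,\qquad W:=q\log(\Gamma_q/q),
\]
where $\Gamma_q$ is a Gamma$(q,1)$ variable independent of $\theta$. Let $w$ be the density of $W$. Then
\begin{equation}\label{eq:chi}
H^2(P_+,P_-)\le H^2(\Pi_0*w,\Pi_1*w)\le\int\frac{(\Delta*w)^2}{\Pi_0*w}\,dy .
\end{equation}

We need three facts about $W$. First, $w(y)=w(0)\exp(-q(e^{y/q}-1-y/q))$ with $w(0)\sim(2\pi q)^{-1/2}$. Therefore
\begin{equation}\label{eq:w}
w(y)\ge w(0)\,e^{-y^2/2q}\qquad\text{for }y\le0 .
\end{equation}
Second, $\Lambda(z):=\mathbb Ee^{-zW}=q^{qz}\,\Gamma(q(1-z))/\Gamma(q)$ for $\re z<1$. By Stirling's formula, uniformly for $|z|\le3\rho$,
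\begin{equation}\label{eq:stirling}
\log\Lambda(z)=q\big[(1-z)\log(1-z)+z\big]+O(1)=qz^2/2+o(L).
\end{equation}
Third, $|\Gamma(s+iv)/\Gamma(s)|=\prod_{j\ge0}(1+v^2/(s+j)^2)^{-1/2}$ for $s>0$, and each factor decreases in $|v|$. Keeping only the decay of the first two factors gives
\begin{equation}\label{eq:tail}
|\Lambda(\alpha+i\beta)|\le\frac{C\,|\Lambda(\alpha+2i\rho)|}{1+\beta^2}\qquad\text{for }0\le\alpha\le\rho,\ |\beta|\ge2\rho .
\end{equation}

\medskip\noindent\emph{Step 4: bounding \eqref{eq:chi}.} Let $z=\alpha+i\beta$ with $0\le\alpha\le\rho$. For $|\beta|\le2\rho$, \eqref{eq:Gsmall} and \eqref{eq:stirling} give
\[
|G(z)\Lambda(z)|\le\exp\big(-(1-7\nu)L+q\alpha^2+o(L)\big).
\]
For $|\beta|\ge2\rho$, we use $|G|\le1$, \eqref{eq:stirling} and \eqref{eq:tail} to get
\[
|G(z)\Lambda(z)|\le\frac{\exp(-4L+q\alpha^2/2+o(L))}{1+\beta^2}.
\]
Fourier inversion applied to $e^{-\alpha y}(\Delta*w)(y)$ now yields, uniformly in $y$ and in $0\le\alpha\le\rho$,
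\begin{equation}\label{eq:inv}
|(\Delta*w)(y)|\le\exp\big(-(1-7\nu)L+\alpha y+q\alpha^2+o(L)\big).
\end{equation}
We split the integral in \eqref{eq:chi} into three ranges.
\begin{itemize}
\item For $-2q\rho\le y\le0$, take $\alpha=-y/(2q)$, so that $\alpha y+q\alpha^2=-y^2/(4q)$. Since $\Pi_0*w\ge w/2$, \eqref{eq:w} and \eqref{eq:inv} bound the integrand by $e^{-2(1-7\nu)L+o(L)}$.
\item For $0\le y\le2q$, take $\alpha=0$. The uniform part of $\Pi_0$ gives $\Pi_0*w\ge\mathbb P(-1\le W\le0)/(8q+4)=e^{-o(L)}$. So the same bound holds.
\item Elsewhere, $|\Delta|\le\Pi_0$ bounds the integrand by $|\Delta|*w$. This range contributes at most
\[
\mathbb P(W<-2q\rho)+|\Delta|((q,\infty))+\mathbb P(W>q).
\]
The first term is at most $\Lambda(2\rho)e^{-4q\rho^2}=e^{-4L+o(L)}$. The second is at most $e^{-2\nu L/\rho}$. The third is $\mathbb P(\Gamma_q>eq)\le e^{-(e-2)q}$. All three are $o(e^{-2L})$.
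\end{itemize}
The first two ranges have total length $O(q)=e^{o(L)}$. Therefore $H^2(P_+,P_-)\le e^{-2(1-7\nu)L+o(L)}$.
\end{proof}

\section{Implementation}

We prove Theorem~\ref{theo:time}. Take $\sigma=1$ and work on the event $D(P,P_n)\le\eta_n$. We first evaluate $F_s$ at any given point, and then reduce the search to a subspace whose dimension does not depend on $d$.

\subsection*{An extrapolated nearest-neighbor estimate}

Let $r_k(x)$ be the distance from $x$ to its $k$-th nearest sample point. Put $\tilde F_0:=1$, and for $0<z\le1/2$ let
\[
\tilde F_z(x):=(1-z)^{-d/2}\sum_{k=1}^n\pi_k\exp\Big(-\frac{z\,r_k(x)^2}{2(1-z)}\Big),\qquad
\pi_k:=\Big(\sqrt{\tfrac kn}-\eta_n\Big)_+^2-\Big(\sqrt{\tfrac{k-1}n}-\eta_n\Big)_+^2 .
\]
This is \eqref{eq:laplace} with $p(y)$ replaced by $\tilde p(y):=\big(\sqrt{P_n(B(x,\sqrt{2y}))}-\eta_n\big)_+^2$. We have $0\le\sqrt p-\sqrt{\tilde p}\le2\eta_n$, so $0\le p-\tilde p\le4\eta_n\sqrt p$. By \eqref{eq:root},
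\begin{equation}\label{eq:knn}
\|\tilde F_z-F_z\|_\infty\le12\,d\,\eta_n\,e^{dz^2/2}.
\end{equation}

\begin{lemma}[Evaluation]\label{lem:oracle}
Let $0<\xi<1$ and $a:=\log(4/\xi)$. Suppose $n\ge\log(3/\delta)\exp(C(a+d^{1/3}a^{2/3}))$, for a large absolute constant $C$. Then for all $x\in\real^d$ and $0<s\le1$, we can compute $F_s(x)$ to within $\xi$ in $\mathrm{poly}(n)$ operations.
\end{lemma}

\begin{proof}
Put $J:=\max\{2,\lceil(d/a)^{1/3}\rceil\}$, $K:=\lceil2Ja\rceil$ and $N:=JK$. Let $S$ be a sum of $N$ independent random signs, and let $T_j$ be the Chebyshev polynomials. Substituting $y=\cos\phi$ shows that $y^N=\mathbb E\,T_{|S|}(y)$. Define coefficients $w_i$ by
\[
\sum_{i=0}^Kw_iy^i:=\mathbb E\big[T_{|S|}(y)\,\mathbf 1\{|S|\le K\}\big].
\]
By Hoeffding's inequality, this polynomial is within $2e^{-K^2/2N}\le\xi/2$ of $y^N$ on $[0,1]$. The Chebyshev recurrence gives $\sum_i|w_i|\le3^K$. Substitute $y=e^{-s|x-m|^2/2N}$, integrate over $\mu$, and use \eqref{eq:knn}:
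\[
\Big|\sum_{i=0}^Kw_i\tilde F_{is/N}(x)-F_s(x)\Big|\le\frac\xi2+12\,d\,\eta_n\,3^Ke^{d/2J^2}.
\]
Both $K$ and $d/J^2$ are $O(a+d^{1/3}a^{2/3})$, so the last term is at most $\xi/2$.
\end{proof}

\subsection*{Locating the modal-sets}

Let $\eps':=\eps/12$ and $R:=\sqrt{2\log(8/\eps')}$. We use Lemma~\ref{lem:oracle} with $\xi=(\eps/2d)^{C'}$ for a large absolute constant $C'$. This gives the sample size in Theorem~\ref{theo:time}.

When working with $F_s$, we measure lengths in units of $s^{-1/2}$. Then $F_s$ has the same form as $F$. In particular it is $1$-Lipschitz, and its third partial derivatives are bounded by an absolute constant. For an affine subspace $V$, let $x_V$ be the projection of $x$ onto $V$, and let
\[
F_s^V(x):=e^{-|x-x_V|^2/2}F_s(x_V).
\]

\begin{lemma}[Local reduction]\label{lem:local}
Given $c\in\real^d$ and $s$, we can compute in $\mathrm{poly}(n)$ operations an affine subspace $V_c\ni c$ of dimension $\mathrm{poly}(1/\eps)$ with the following property. For every affine $V\supset V_c$, we have $|F_s-F_s^V|\le\eps'/8$ on $B(c,6R)$.
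\end{lemma}

\begin{proof}
The matrix
\[
\Sigma:=\nabla^2F_s(c)+F_s(c)I=\int e^{-|m-c|^2/2}(m-c)(m-c)^\top\mu(dm)
\]
is positive semidefinite with trace at most $1$. Define $\lambda=\mathrm{poly}(\eps)$ by $6Re^{18R^2}\sqrt{3\lambda}=\eps'/8$. Finite differences with step $\xi^{1/3}$ give a symmetric estimate of $\Sigma$ with operator-norm error $O(d\xi^{1/3})\le\lambda$. Let $V_c$ be $c$ plus the span of its eigenvectors with eigenvalue above $2\lambda$. Then $\dim V_c\le1/\lambda$, and $v^\top\Sigma v\le3\lambda|v|^2$ for $v$ normal to $V_c$.

Let $x\in B(c,6R)$, $v:=x-x_V$, and $y_u:=x_V+uv$ for $0\le u\le1$. Note that $|y_u-c|\le6R$. The function $u\mapsto e^{-(1-u^2)|v|^2/2}F_s(y_u)$ runs from $F_s^V(x)$ to $F_s(x)$. Its derivative is
\[
e^{-(1-u^2)|v|^2/2}\int\langle v,m-c\rangle\,e^{-|y_u-m|^2/2}\,\mu(dm).
\]
Apply Cauchy--Schwarz and the inequality $e^{-|y_u-m|^2}\le e^{|y_u-c|^2}e^{-|m-c|^2/2}$. The derivative has modulus at most $e^{18R^2}(v^\top\Sigma v)^{1/2}\le\eps'/8$.
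\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:time}]
Call a finite set $\mathcal C$ a \emph{cover at scale $s$} if $\{F_s\ge\eps'\}\subset B(\mathcal C,4R)$, in units of $s^{-1/2}$. By the choice of $R$,
\begin{equation}\label{eq:mass}
\mu(B(x,R))\ge F_s(x)-\eps'/8 .
\end{equation}

\emph{Start.} Let $s\in[\frac1{4d},\frac1{2d}]$ be a power of $2$. By Markov's inequality, the noise has length at most one unit with probability at least $1/2$. If $F_s(x)\ge\eps'$, then \eqref{eq:mass} gives $P(B(x,2R))\ge\eps'/4>\eta_n^2$, so this ball contains a sample point. Thus the sample is a cover at scale $s$.

\emph{Doubling.} Let $\mathcal C$ be a cover at scale $s/2$. Since $F_s\le F_{s/2}$, we have $\{F_s\ge\eps'\}\subset B(\mathcal C,6R)$ in the units of scale $s$. For each $c\in\mathcal C$, evaluate $F_s$ on an $(\eps'/8)$-net of $V_c\cap B(c,6R)$, which has $\exp(\mathrm{poly}(1/\eps))$ points. Keep the points whose computed value is at least $\eps'/2$. Let $\mathcal C'$ be a maximal subset of the kept points with pairwise distances above $2R$.

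Kept points have $F_s\ge\eps'/4$, so \eqref{eq:mass} gives $|\mathcal C'|\le8/\eps'$. Now suppose $F_s(x)\ge\eps'$, and choose $c\in\mathcal C$ with $x\in B(c,6R)$. Lemma~\ref{lem:local} gives $F_s^{V_c}(x)\ge7\eps'/8$. Hence $|x-x_{V_c}|\le R$, and the net point nearest to $x_{V_c}$ has $F_s\ge3\eps'/4$ and is kept. So $x$ is within $R+\eps'/8+2R\le4R$ of $\mathcal C'$, and $\mathcal C'$ is a cover at scale $s$.

\emph{Finish.} After $O(\log(2d))$ doublings we have a cover $\mathcal C$ at scale $1$ with at most $8/\eps'$ points. If it is empty, no modal-set is salient and we return nothing. Otherwise let $V$ be the affine hull of the subspaces $V_c$, $c\in\mathcal C$. It has dimension $\mathrm{poly}(1/\eps)$. If $F(x)\ge\eps'$ or $F^V(x)\ge\eps'$, then $x\in B(\mathcal C,5R)$ and Lemma~\ref{lem:local} applies. Therefore $\|F-F^V\|_\infty\le\eps'$.

Triangulate a cubic grid in $V$ into simplices of diameter at most $\eps'$. At vertices in $B(\mathcal C,4R)$, assign the positive part of the computed value of $F$. At all other vertices assign $0$. The piecewise linear interpolant $h$ is within $2\eps'$ of $F$ on $V$. So $\hat F(x):=e^{-|x-x_V|^2/2}h(x_V)$ is continuous and satisfies
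\[
\|\hat F-F\|_\infty\le3\eps'=\eps/4 .
\]
By Theorem~\ref{theo:recovery}(b), Algorithm~\ref{alg:cores} applied to $\hat F$ at tolerance $\eps/4$ solves $P$.

It remains to run that algorithm. For $\lambda>0$, the set $\{\hat F\ge\lambda\}$ is a union of balls normal to $V$ and centered on $\{h\ge\lambda\}$. So its CCs correspond to those of $\{h\ge\lambda\}$. These in turn correspond to the CCs of the edge graph on the vertices with $h\ge\lambda$, and the maximum of $\hat F$ on each is attained at a vertex. Algorithm~\ref{alg:cores} is thus a sweep over a graph with $\exp(\mathrm{poly}(1/\eps))$ vertices. Each returned set is specified by $\hat F$, a vertex and a level.
\end{proof}

\end{document}
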